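\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\op}[1]{\boldsymbol{#1}}

\title{A Short Proof of the Error Bound for\\ Gap-Increasing Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
GRAPE is an off-policy policy evaluation algorithm of Kozuno, Han and Doya. Its main guarantee bounds the error of the estimated advantage by moving averages of the update errors. However, the original proof needs a closed form for the iterates, three further lemmas, and a matrix inequality imported from the analysis of Retrace. We give a self-contained proof that consists of two short steps: (1) an induction on the partial sums of the series defining the GRAPE operator and (2) a single weighted summation of the update rule. It yields the same bound with the same constants, and the convergence theorem follows. A two-state example shows that the bound cannot be improved.
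\end{abstract}

\section{INTRODUCTION}
Policy evaluation in Reinforcement Learning (RL) is usually carried out with samples, so every update contains an error. For an algorithm to tolerate noise, errors made at different iterations should have a chance to cancel.

Gap-increasing RetrAce Policy Evaluation (GRAPE) \citep{grape} was designed for this purpose. It adds the gap-increasing term of Advantage Learning (AL) \citep{baird,bellemare} to a variant of the Retrace operator \citep{munos}. The main theorem of \citet[Theorem~3]{grape} shows that the errors affect performance only through their exponentially weighted sums. However, its proof solves the whole recursion explicitly, and it relies on the contraction analysis of Retrace.

We show that neither is necessary. The contraction property follows from the fact that a weighted average is no larger than its largest term. The weighted sums of errors appear as soon as the update rule is summed with the same weights. The resulting proof takes less than a page, uses no matrix inverse or double sum, and invokes no earlier result.

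\section{PRELIMINARIES}
Fix a Markov Decision Process (MDP) with finite state and action spaces $\set{X}$ and $\set{A}$, expected reward $r(x,a)$, transition probabilities $P(y|x,a)$, and discount factor $\gamma \in [0,1]$. We allow $\sum_y P(y|x,a) < 1$, which accounts for termination. Let $\set{Q}$ be the space of real functions on $\set{X} \times \set{A}$, and let $\|\cdot\|$ be the $l_\infty$-norm. A function of the state alone is regarded as an element of $\set{Q}$ that is constant in the action. Empty sums are $0$, and $0^0 = 1$.

\subsection{POLICY EVALUATION}
For a target policy $\pi$ and $f \in \set{Q}$, put
\[
  (\op{\pi} f)(x) := \sum_{a} \pi(a|x) f(x,a), \qquad
  (\op{P^\pi} f)(x,a) := \sum_{y} P(y|x,a) (\op{\pi} f)(y),
\]
and $\op{T^\pi} f := r + \gamma \op{P^\pi} f$. The Q-value function $Q^\pi := \sum_{t \geq 0} (\gamma \op{P^\pi})^t r$ satisfies $\op{T^\pi} Q^\pi = Q^\pi$. The state-value and advantage functions are $V^\pi := \op{\pi} Q^\pi$ and $A^\pi := Q^\pi - V^\pi$.

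\subsection{OFF-POLICY TRACES}
Let $\mu$ be a behavior policy, and let $c \in \set{Q}$ satisfy $0 \leq \mu(a|x) c(x,a) \leq \pi(a|x)$. Retrace and GRAPE take $c = \min\{1, \pi/\mu\}$, but any such $c$ will do. Put
\[
  (\op{P^{c\mu}} f)(x,a) := \sum_{y,b} P(y|x,a)\, \mu(b|y)\, c(y,b)\, f(y,b).
\]
The matrices $\op{P^\pi} - \op{P^{c\mu}}$ and $\op{P^{c\mu}}$ have nonnegative entries, and each row of their sum adds up to at most $1$. Hence, for all $u, h \in \set{Q}$,
\begin{equation}\label{eq:average}
  \left\| (\op{P^\pi} - \op{P^{c\mu}}) u + \op{P^{c\mu}} h \right\| \leq \max \{ \|u\|, \|h\| \}.
\end{equation}

\section{GAP-INCREASING RETRACE POLICY EVALUATION (GRAPE)}
Let $\alpha, \lambda \in [0,1]$. The GRAPE operator, written $\op{G^{c\mu}_\lambda}$ in \citep{grape}, is
\begin{equation}\label{eq:G}
  \op{G} Q := \op{T^\pi} Q + \sum_{t=0}^{\infty} (\gamma\lambda)^{t+1} (\op{P^{c\mu}})^t \op{P^\pi} (\op{T^\pi} Q - Q).
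\end{equation}
The series defining $Q^\pi$ and $\op{G}$ converge when $\gamma < 1$. When $\gamma = 1$, we assume that they do, so that these objects exist. Given an arbitrary initial function $\Psi_0 \in \set{Q}$ and arbitrary error functions $\varepsilon_k \in \set{Q}$, GRAPE computes
\begin{equation}\label{eq:update}
  \Psi_{k+1} := \op{G} \Psi_k + \alpha \Phi_k + \varepsilon_k \qquad (k \geq 0),
\end{equation}
where $\Phi_k := \Psi_k - \op{\pi} \Psi_k$ for $k \geq 1$. We set $\Phi_0 := 0$, since the first update of GRAPE has no gap-increasing term. The algorithm is called exact if every $\varepsilon_k$ is $0$.

\subsection{THEORETICAL ANALYSIS OF GRAPE}
The three statements below are numbered as their counterparts in \citep{grape}, and they are proven in Appendix~\ref{appendix:proof}. They involve the quantities
\[
  \delta := \gamma (1 - \lambda + \gamma\lambda), \quad
  A_K := \sum_{k=0}^{K-1} \alpha^k, \quad
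  \Gamma_K := \sum_{k=0}^{K-1} \delta^{K-k-1} \alpha^k, \quad
  E_K := \sum_{k=0}^{K} \alpha^{K-k} \varepsilon_k.
\]
When $\alpha \neq \delta$, which is the case treated in that paper, $\Gamma_K = (\alpha^K - \delta^K)/(\alpha - \delta)$.

We need only one fact about $\op{G}$.

\begin{lemma}\label{lemma:H}
  The operator $\op{H} f := \op{G}(Q^\pi + f) - Q^\pi$ is linear, and $\|\op{H} f\| \leq \delta \|\op{\pi} f\| \leq \delta \|f\|$ for all $f \in \set{Q}$.
\end{lemma}

\subsubsection{Convergence}
In the absence of errors, the normalized iterates recover the advantage.

\begin{theorem}[\citealp{grape}]\label{theorem:convergence}
  If $\gamma < 1$, exact GRAPE satisfies
  \[
    \Phi_K / A_K \to A^\pi \quad \text{and} \quad \Psi_K / A_K \to A^\pi + (1-\alpha) V^\pi \qquad (K \to \infty).
  \]
  In both limits, the error is $O(\max\{\alpha,\delta\}^K)$ if $\alpha \notin \{\delta, 1\}$, $O(K^{-1})$ if $\alpha = 1$, and $O(K\delta^K)$ if $\alpha = \delta$.
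\end{theorem}

\subsubsection{Error Propagation Analysis}
The main theorem allows arbitrary errors.

\begin{theorem}[\citealp{grape}]\label{theorem:bound}
  For every $K \geq 1$,
  \[
    \left\| A^\pi - \Phi_K / A_K \right\|
    \leq \frac{2 \delta \Gamma_K}{A_K} \left\| V^\pi - \op{\pi} \Psi_0 \right\|
    + 2 \sum_{k=0}^{K-1} \delta^{K-k-1} \left\| E_k / A_K \right\|.
  \]
\end{theorem}

The idea of the proof is as follows. By Lemma~\ref{lemma:H}, $\op{G}$ ignores the gap-increasing term, so that $\Psi_{k+1} - \alpha \Phi_k$ is an ordinary iteration of $\op{G}$ with errors $\varepsilon_k$. Since $\op{H}$ is linear, the weighted sum of its deviations from $Q^\pi$ obeys a recursion of the same kind with errors $E_k$. After centering, that weighted sum telescopes to $\Phi_K - A_K A^\pi$.

\begin{remark}\label{remark:normalization}
  Our $A_K$ is the one used in the proofs of \citet[Lemma~4]{grape}. In their main text, the sum defining $A_K$ runs up to $K$. This is a misprint: it is harmless for Theorem~\ref{theorem:convergence}, but Theorem~\ref{theorem:bound} would be false with it (cf.\ Appendix~\ref{appendix:remarks}).
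\end{remark}

\begin{remark}\label{remark:sharp}
  For any $\alpha$, $\lambda$, $K$ and $\gamma < 1$, no smaller function of $\|V^\pi - \op{\pi}\Psi_0\|, \|E_0\|, \ldots, \|E_{K-1}\|$ is a valid bound for all MDPs and policies (cf.\ Appendix~\ref{appendix:remarks}).
\end{remark}

\section{RELATED RESEARCH}
The closest work is the original proof \citep[Appendix~B]{grape}. We take from it the operator $\op{H}$, the inequality stated in Lemma~\ref{lemma:H}, and the use of $\op{\pi}\Phi_k = 0$. That proof reduces the contraction of $\op{G}$ (its Lemma~1) to
\[
  \left\| (\op{I} - \gamma\lambda \op{P^{c\mu}})^{-1} (\op{P^\pi} - \lambda \op{P^{c\mu}}) \right\| \leq 1,
\]
for which it cites \citet{munos}. It then expands $\op{G}\Psi_{K-1}$, $\op{\pi}\Psi_{K-1}$, $\Phi_{K-1}$ and $\Psi_K$ in powers of $\op{G}$ and $\op{H}$, rearranges a double sum, and arrives at $\Psi_K = A_K q_K - \alpha A_{K-1} \op{\pi} q_{K-1}$ for an explicit sequence $q_K$ (Lemma~4). Finally, it estimates the error-free part of $q_K$ (Lemma~5) and shows that $\op{H}$ is a contraction (Lemma~6). In our proof, one induction replaces Lemmas~1 and~6 together with the imported inequality, and one summation replaces Lemmas~4 and~5. Our sum $S_K$ corresponds to $A_K(q_K - Q^\pi)$, but we need no closed form for it.

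A second line of research concerns Retrace itself. \citet{munos} observed that the nonnegativity of $\pi - c\mu$ is what makes traces safe. They expand the error over trajectories and compute the total weight by telescoping. \citet{wang} split $\pi$ into a truncated part and a correction, as in \eqref{eq:average}, and compute Retrace targets by a backward recursion; Algorithm~2 of \citet{grape} has a similar recursion. Our induction runs on an operator version of this recursion, so the weights never have to be computed.

A third line explains noise-tolerance in control by implicit averaging of Q-value functions \citep{azar,cvi,momentum,leverage,mdvi}. The idea of working with an exponentially weighted sum of iterates comes from these papers; see in particular $h_k$ in \citep{leverage} and $s_k$ in \citep{mdvi}. Their bounds concern single-stage lookahead with changing policies and do not cover $\op{G}$ for $\lambda > 0$. Gap-increasing operators are also the subject of the thesis of \citet{thesis}, whose proofs we have not been able to examine. We are not aware of an earlier simplification of the proof of Theorem~\ref{theorem:bound}.

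\section{CONCLUSION}
We gave a short, self-contained proof of the error bound and the convergence theorem for GRAPE. The proof separates the roles of the two ingredients of the algorithm: the traces enter only through \eqref{eq:average}, and the gap-increasing term only through $\op{\pi}\Phi_k = 0$ and a telescoping sum. Finiteness of the spaces is not used, so the same proof applies to transition kernels acting on bounded measurable functions.

\appendix

\section{Proof of Theorems~\ref{theorem:convergence} and~\ref{theorem:bound}}\label{appendix:proof}
We begin with the lemma.

\begin{proof}[Proof of Lemma~\ref{lemma:H}]
  Put $u := \gamma \op{P^\pi} f$, so that $\|u\| \leq \gamma \|\op{\pi} f\|$ and $\op{T^\pi}(Q^\pi + f) = Q^\pi + u$. By \eqref{eq:G}, $\op{H} f$ is the limit of
  \[
    h_n := u + \lambda \sum_{t=0}^{n-1} (\gamma\lambda \op{P^{c\mu}})^t (\gamma \op{P^\pi} u - u),
  \]
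  which is linear in $f$. Separating the term $t = 0$ gives
  \begin{align*}
    h_{n+1}
    &= u + \lambda (\gamma \op{P^\pi} u - u) + \gamma\lambda \op{P^{c\mu}} (h_n - u)\\
    &= (1-\lambda) u + \gamma\lambda \left[ (\op{P^\pi} - \op{P^{c\mu}}) u + \op{P^{c\mu}} h_n \right].
  \end{align*}
  Thus, by \eqref{eq:average}, $\|h_n\| \leq \|u\|$ implies $\|h_{n+1}\| \leq (1 - \lambda + \gamma\lambda) \|u\| \leq \|u\|$. As $h_0 = u$, these inequalities hold for all $n$. In the limit, $\|\op{H} f\| \leq (1 - \lambda + \gamma\lambda) \|u\| \leq \delta \|\op{\pi} f\| \leq \delta \|f\|$.
\end{proof}

We next prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{theorem:bound}]
  Put $d_0 := \Psi_0 - Q^\pi$ and $d_{k+1} := \Psi_{k+1} - \alpha \Phi_k - Q^\pi$. For every $j$ we have $\op{\pi} \Phi_j = 0$, and hence $\op{H} \Phi_j = 0$ by Lemma~\ref{lemma:H}. Therefore $\op{G} \Psi_k - Q^\pi = \op{H} (\Psi_k - Q^\pi) = \op{H} d_k$. The update \eqref{eq:update} and the definition of $d_{k+1}$ now give, respectively,
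  \begin{equation}\label{eq:d}
    d_{k+1} = \op{H} d_k + \varepsilon_k, \qquad
    d_{k+1} - \op{\pi} d_{k+1} = \Phi_{k+1} - \alpha \Phi_k - A^\pi.
  \end{equation}
  Multiply both identities by $\alpha^{K-k}$ and sum over $k = 0, \ldots, K$. In terms of $S_K := \sum_{k=1}^{K} \alpha^{K-k} d_k$, and using $\Phi_0 = 0$, we obtain for all $K \geq 0$
  \begin{equation}\label{eq:S}
    S_{K+1} = \op{H} S_K + \alpha^K \op{H} d_0 + E_K, \qquad
    S_{K+1} - \op{\pi} S_{K+1} = \Phi_{K+1} - A_{K+1} A^\pi.
  \end{equation}
  By the first identity and Lemma~\ref{lemma:H}, $\|S_{K+1}\| \leq \delta \|S_K\| + \alpha^K \delta \|\op{\pi} d_0\| + \|E_K\|$. The second identity and this recursion, started from $S_0 = 0$, yield
  \[
    \left\| \Phi_K - A_K A^\pi \right\|
    \leq 2 \|S_K\|
    \leq 2 \sum_{k=0}^{K-1} \delta^{K-k-1} \left( \alpha^k \delta \|\op{\pi} d_0\| + \|E_k\| \right).
  \]
  Since $\op{\pi} d_0 = \op{\pi} \Psi_0 - V^\pi$, division by $A_K$ completes the proof.
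\end{proof}

The convergence theorem is a consequence.

\begin{proof}[Proof of Theorem~\ref{theorem:convergence}]
  Without errors, Theorem~\ref{theorem:bound} gives $\|\Phi_K / A_K - A^\pi\| = O(\delta \Gamma_K / A_K)$, and \eqref{eq:d} gives $\|d_K\| \leq \delta^K \|d_0\|$. From $\Psi_K = \Phi_K + V^\pi + \op{\pi} d_K$ and $(1-\alpha) A_K = 1 - \alpha^K$,
  \[
    \frac{\Psi_K}{A_K} - A^\pi - (1-\alpha) V^\pi
    = \left( \frac{\Phi_K}{A_K} - A^\pi \right) + \frac{\op{\pi} d_K + \alpha^K V^\pi}{A_K}.
  \]
  Both errors are therefore $O\left( (\delta \Gamma_K + \delta^K + \alpha^K) / A_K \right)$, where $\delta \leq \gamma < 1$. We have $\Gamma_K \leq \max\{\alpha,\delta\}^K / |\alpha - \delta|$ if $\alpha \neq \delta$, and $\delta \Gamma_K = K \delta^K$ otherwise. The rates follow because $A_K \geq 1$, with $A_K = K$ when $\alpha = 1$.
\end{proof}

\section{Discussion on Remarks~\ref{remark:normalization} and~\ref{remark:sharp}}\label{appendix:remarks}
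This appendix is not needed for the proofs above.

Consider Remark~\ref{remark:normalization} first. Letting the sum run up to $K$ amounts to dividing by $A_{K+1}$ in place of $A_K$. This multiplies the sequences in Theorem~\ref{theorem:convergence} by $1 - \alpha^K / A_{K+1}$, which preserves the stated limits and rates. For Theorem~\ref{theorem:bound}, take $\Psi_0 = Q^\pi$, $\varepsilon_0 = 0$ and $K = 1$, so that $\Phi_1 = A^\pi$. The right-hand side is $0$, while the left-hand side would be $\alpha \|A^\pi\| / (1+\alpha)$. The latter is positive whenever $\alpha > 0$ and $A^\pi \neq 0$.

Next, consider Remark~\ref{remark:sharp}. Let $\set{X} = \set{A} = \{-1, 1\}$ and $r = 0$, and let action $a$ move state $x$ to $xa$. Take $\pi(1|x) = 1$, $\mu(1|x) = p \in (0,1)$ and $c = \min\{1, \pi/\mu\}$, so that $Q^\pi = 0$ and $\op{P^{c\mu}} = p \op{P^\pi}$. The function $f(x,a) := xa$ satisfies $\op{P^\pi} f = f$, $\|f\| = \|\op{\pi} f\| = 1$ and $\|f - \op{\pi} f\| = 2$. Summing the geometric series in \eqref{eq:G} gives
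\[
  \op{H} f = \delta_p f, \qquad
  \delta_p := \gamma \left( 1 - \frac{\lambda (1-\gamma)}{1 - \gamma\lambda p} \right) \geq 0.
\]
Given any numbers $b, e_0, e_1, \ldots \geq 0$, choose $\Psi_0 = b f$ and $\varepsilon_k = (e_k - \alpha e_{k-1}) f$, where $e_{-1} := 0$. Then $\|V^\pi - \op{\pi} \Psi_0\| = b$ and $E_k = e_k f$, and \eqref{eq:S} gives
\[
  \left\| A^\pi - \Phi_K / A_K \right\|
  = \frac{2}{A_K} \sum_{k=0}^{K-1} \delta_p^{K-k-1} \left( \alpha^k \delta_p b + e_k \right).
\]
As $p \to 0$, we have $\delta_p \to \delta$, and this error tends to the bound in Theorem~\ref{theorem:bound}.

\end{document}
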